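# Martingale Difference Correlation Screening With Arbitrary Predictors: The Minimax Signal Rate Under Finite Variance and Mixing

Claude

*Autonomous unpublished manuscript*

In this article, we determine how weak a marginal signal, measured by martingale difference correlation (MDC), can be and still survive variable screening. The $n$ observations are identically distributed and $\beta$-mixing, the response has finite variance, and the distribution of the $p$ predictors is arbitrary. We maximize the sample MDC over monotone transformations of each predictor and bound the resulting error uniformly. Suppose that $p\ge n$ and $\log p=o(n)$. For every fixed law of the absolute centered response and every mixing rate, a version trimmed according to that rate attains the minimax order of signal strength, which we give explicitly. For independent data and squared MDC of order $n^{-\kappa}$, a bounded standardized response moment of order $q>2$ allows $\log(np)=o(n^{1-\kappa q/(q-2)})$. A sub-Gaussian response allows $\log(np)=o(n^{1-\kappa}/\log n)$, whereas the theorem of Shao and Zhang allows $\log p=o(n^{(1-2\kappa)/5})$ and also requires sub-Gaussian predictors. Their original procedure attains the same two ranges if there are $o(n)$ active predictors and these have bounded normalized second moments.

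KEY WORDS: Absolute regularity; Conditional mean; Feature screening; Heavy tails; Minimax rate; Sure screening property.

## 1. INTRODUCTION

Marginal screening, initiated by Fan and Lv (2008), ranks a large number of predictors by a one-dimensional utility and discards those at the bottom. Li, Zhong, and Zhu (2012) made the ranking model-free by using the distance correlation of Székely, Rizzo, and Bakirov (2007). When only the conditional mean matters, the corresponding utility is the MDC of Shao and Zhang (2014; SZ, hereafter). Their main screening result, Theorem 5, assumes independent observations, a sub-Gaussian response, and sub-Gaussian predictors. If the squared MDC of each active predictor is at least of order $n^{-\kappa}$ with $\kappa<1/2$, it covers $\log p=o(n^{(1-2\kappa)/5})$.

Later work has relaxed these conditions, mostly by changing the utility. Fang et al. (2026) used bounded kernels to remove the predictor moments. They obtained $\log p=o(n^{(1-2\kappa)/3})$ for independent data with a sub-Gaussian response. Projection correlation (Liu et al. 2022) needs no moments and reaches $\log p=o(n^{1-2\kappa})$, but it measures general dependence rather than mean dependence. In each case $\kappa$ refers to the utility in question. Ma, Ke, and Ren (2022) robustified distance correlation, and Dedecker, Taupin, and Tocquet (2025) studied covariance screening under moment conditions. For time series, Yousuf and Feng (2018) analyzed partial distance correlation. With finitely many moments, their bounds allow polynomial growth of $p$.

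We keep the signal condition of SZ and ask what can be achieved when the predictors are unrestricted. For identically distributed mixing data with a square-integrable response, our contributions are as follows.

1. We bound the uniform error of a monotone-maximized MDC in terms of the response tail and the mixing coefficients alone. This gives sure screening with no condition on predictor tails or on the number of active predictors (Theorems 1 and 2).
2. For the unmodified procedure, MDC-SIS, we need moments only for the active predictors. We also sharpen the exponential bound of SZ in their setting, with denominators bounded away from zero (Theorem 3).
3. For $p\ge n$ and $\log p=o(n)$, we prove a matching lower bound over all procedures, for every tail profile and every mixing rate (Theorem 4). For independent data and regular tails, we also find the exact order of signal that MDC-SIS itself needs (Proposition 1).

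Several ingredients have precedents. Maximizing a correlation over monotone transformations goes back to Kimeldorf and Sampson (1978). Optimized transformations were used for screening by Hall and Miller (2009) and Huang and Zhu (2016), and optimized single splits by Klusowski and Tian (2021). Delaigle and Hall (2012) showed that heavy tails damage correlation ranking and that transformations help. We combine coupling with quantile functions as in Doukhan, Massart, and Rio (1995), and we use dyadic slicing as in Giné and Koltchinskii (2006). Hiding a signal on a rare event is a standard device in lower bounds for mean estimation (Devroye et al. 2016).

Section 2 defines the utility and states the uniform bound. Section 3 treats screening, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Technical Appendix.

We use the following notation. The law of one observation is $P$, the empirical law is $P_n$, and $\nu f=\int f\,d\nu$. A quantity defined for a general law $\nu$ carries the subscript $n$ under $P_n$ and no subscript under $P$. The norm of $L^2(\mu)$ or $L^2(\mu\times\mu)$ is $\|\cdot\|_\mu$, and we omit $\mu$ when it is Lebesgue measure. Constants $c,C>0$ are absolute unless stated otherwise. We take $n\ge3$ and $0/0=0$.

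## 2. MONOTONE MARTINGALE DIFFERENCE CORRELATION

Let $\nu$ be the law of a real pair $(X,Y)$ with $\nu Y^2<\infty$. Put
$$S_\nu(z)=\nu(X>z),\qquad T_\nu=\min(S_\nu,1-S_\nu),$$
$$G_\nu(z)=\operatorname{cov}_\nu(Y,\mathbf 1\{X>z\}),\qquad K_\nu(z,z')=\{1-S_\nu(z\wedge z')\}S_\nu(z\vee z').$$
Thus $K_\nu$ is the covariance kernel of the indicators $\mathbf 1\{X>z\}$.

Let $g$ be nondecreasing and left-continuous, with Stieltjes measure $\mu$. Then $|g(x)-g(x')|=\int(\mathbf 1\{x>z\}-\mathbf 1\{x'>z\})^2\mu(dz)$. Substituting this in Theorem 1 of SZ gives $\mathrm{MDD}(Y|g(X))^2=2\|G_\nu\|_\mu^2$ for the martingale difference divergence. Likewise, the distance variance is $\operatorname{dvar}(g(X))=2\|K_\nu\|_\mu$; see also Edelmann, Richards, and Vogel (2020). Hence
$$\mathrm{MDC}(Y|g(X))^2=\frac{\|G_\nu\|_\mu^2}{\operatorname{var}_\nu(Y)\,\|K_\nu\|_\mu}\le1. \tag{1}$$
The sample MDC is the case $\nu=P_n$. When $g(X)$ lacks moments we take (1) as the definition, with value zero if $\|K_\nu\|_\mu=\infty$.

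We observe $Z_t=(X_{1t},\dots,X_{pt},Y_t)$, $1\le t\le n$, and make one standing assumption.

**C1.** The $Z_t$ have a common law $P$, which may depend on $n$, and $0<\operatorname{var}(Y)<\infty$.

All correlations below are invariant under affine changes of $Y$, so we assume $EY=0$ and $EY^2=1$. Write $\hat\sigma^2=\operatorname{var}_n(Y)$ and $\omega_j=\mathrm{MDC}(Y|X_j)^2$, and let $\hat\omega_j$ be the sample version of $\omega_j$. We suppress $j$ in $S,T,G,K$.

*Definition.* The monotone MDC of $Y$ given $X_j$, and its sample version with trimming level $\alpha\ge0$, are
$$\rho_j=\sup_\mu\frac{\|G\|_\mu}{\|K\|_\mu^{1/2}},\qquad \hat\rho_j(\alpha)=\sup_{\mu:\ \mu\{T_n<\alpha\}=0}\frac{\|G_n\|_\mu}{\hat\sigma\|K_n\|_\mu^{1/2}},$$
where $\mu$ ranges over finite measures on $\mathbf R$.

Monotone convergence gives $\omega_j\le\rho_j^2\le1$. Moreover, $\rho_j=0$ exactly when $G\equiv0$, that is, when $j$ belongs to
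$$\mathcal N=\{j:E(Y|X_j)=EY\text{ almost surely}\}.$$
The statistic depends on the predictor only through its ranks. It is computable from
$$\{\hat\sigma\hat\rho_j(\alpha)\}^4=\max_\mu\,\big(2\|G_n\|_\mu^2-\|K_n\|_\mu^2\big),$$
a concave quadratic program in the masses that $\mu$ gives to the permitted gaps between order statistics.

We describe the response through $Q_\nu(w)=\inf\{y\ge0:\nu(|Y|>y)\le w\}$, and call $Q=Q_P$ its *tail profile*. Define
$$\Lambda_\nu(v)=\int_0^vQ_\nu,\qquad \Psi_\nu(v)=\int_0^vQ_\nu^2,\qquad \Phi_\nu(v)=\Big\{\int_0^v\frac{\Lambda_\nu(w)^4}{w^3}\,dw\Big\}^{1/2}.$$
Each of these functions is nondecreasing and satisfies $f(av)\le af(v)$ for $a\ge1$. As shown in the Appendix,
$$\frac{\Lambda_\nu(v)^2}{\sqrt2\,v}\le\Phi_\nu(v)\le2\Psi_\nu(v),\qquad E\Lambda_n(v)\le\Lambda(v),\qquad E\Psi_n(v)\le\Psi(v). \tag{2}$$

Serial dependence enters through numbers $\beta(m)\in[0,1]$ such that, for all $t>m$,
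$$E\sup_B|\Pr(Z_t\in B\mid Z_1,\dots,Z_{t-m})-P(B)|\le\beta(m). \tag{3}$$
The usual $\beta$-mixing coefficients qualify. Set
$$\vartheta(u)=\min_{m\ge1}\max\{mu,\beta(m)\},\qquad v_n=\vartheta\{\log(np)/n\}.$$
For independent data we take $\beta\equiv0$, so that $v_n=\log(np)/n$.

**Theorem 1.** Assume C1. Let $m\ge1$ be an integer, $0<v\le1$, and $0\le\alpha\le v$. Put
$$\Delta_\alpha^2=\Phi(v)+\min\{\Lambda_n(v)^2/\alpha,\ \Psi_n(v)\},$$
where the minimum is $\Psi_n(v)$ if $\alpha=0$. With probability at least $1-\beta(m)/v-3np\,e^{-nv/(2m)}$,
$$\max_{j\le p}|\hat\sigma\hat\rho_j(\alpha)-\rho_j|\le C\Delta_\alpha. \tag{4}$$
On the same event, for every $j$, every $\sigma$-finite $\mu$, and both assignments $\{\nu,\nu'\}=\{P,P_n\}$,
$$\|G_\nu\|_\mu\le\|G_{\nu'}\|_\mu+C\Delta_0\|K_\nu\|_\mu^{1/2}. \tag{5}$$
If $v_n\to0$, the left side of (4) is $O_P\{\Phi(v_n)^{1/2}\}$ for $\alpha\asymp v_n$, and $O_P\{\Psi(v_n)^{1/2}\}$ for $\alpha=0$.

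*Remark 1.* The error in (5) is scaled by the distance variance under the law on the left side. The sample and population distance variances may differ greatly, but they need not be compared. Also, $\Delta_\alpha$ is common to all predictors, so the tail probability of the response is never multiplied by $p$.

## 3. MDC-BASED VARIABLE SCREENING

Let $\mathcal D$ be the set of active predictors, namely those $j$ for which $E(Y|X)\ne E(Y|X_k,\,k\ne j)$ with positive probability. Write $s=|\mathcal D|$ and $\omega_{\min}=\min_{j\in\mathcal D}\omega_j$. The proofs in this section apply equally to any other nonrandom index set. We use two further conditions.

**C2.** $\Psi(v_n)\to0$.

**C3.** $\omega_{\min}\ge2\lambda_n$ for a threshold $\lambda_n>0$.

Condition C2 holds whenever $Q$ and $\beta$ are fixed, $\beta(m)\to0$, and $\log p=o(n)$. With $\lambda_n=cn^{-\kappa}$, Condition C3 is Assumption A2 of SZ without the restriction $\kappa<1/2$.

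**Theorem 2.** Assume C1–C3. Take either $\alpha\asymp v_n$ and $r_n=\Phi(v_n)$, or $\alpha=0$ and $r_n=\Psi(v_n)$. If $\lambda_n/r_n\to\infty$, then $\hat{\mathcal D}=\{j:\hat\rho_j(\alpha)^2\ge\lambda_n\}$ satisfies
$$\Pr\big(\mathcal D\subset\hat{\mathcal D}\subset\{j:\rho_j^2\ge\lambda_n/2\}\big)\to1.$$
In particular, $\Pr(\hat{\mathcal D}=\mathcal D)\to1$ if all inactive predictors lie in $\mathcal N$. The conclusions remain true if $\omega_j$ is replaced by the larger quantity $\rho_j^2$ in C3.

Table 1 lists consequences for $\lambda_n=cn^{-\kappa}$, valid for either choice of $\alpha$. The response bounds refer to the standardized response and are uniform in $n$. For independent data, four response moments already give the exponent $1-2\kappa$.

*Table 1. Sufficient growth conditions, with arbitrary predictors*

| Response | Dependence | Bound on $\Psi(v_n)$, with $u=\log(np)/n$ | Range of $\log(np)$ |
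|---|---|---|---|
| Bounded | Independent | $O(u)$ | $o(n^{1-\kappa})$ |
| Sub-Gaussian | Independent | $O\{u\log(e/u)\}$ | $o(n^{1-\kappa}/\log n)$ |
| Moment of order $q>2$ | Independent | $O(u^{1-2/q})$ | $o(n^{1-\kappa q/(q-2)})$ |
| Moment of order $q>2$ | $\beta(m)=O(m^{-a})$, $a>0$ | $O(u^{(1-2/q)a/(a+1)})$ | $o(n^{1-\kappa q(a+1)/\{(q-2)a\}})$ |

We next consider the original utility $\hat\omega_j$. An outlier in an active predictor can inflate its denominator. To quantify this effect, fix $b\in[1,2]$, let $X_j'$ be an independent copy of $X_j$, and put
$$M_b=\max_{j\in\mathcal D}\frac{(E|X_j-X_j'|^b)^{1/b}}{\operatorname{dvar}(X_j)},\qquad A_n=M_b\,s^{1/b}\,\vartheta(1/n)^{1-1/b}.$$

**Theorem 3.** Assume C1.

(a) Under C2, $\max_{j\in\mathcal N}\hat\omega_j=O_P\{\Psi(v_n)\}$.

(b) Under C2, if $M_b<\infty$ and $\omega_{\min}/\Psi(v_n)\to\infty$, then
$$\max_{j\in\mathcal D}\omega_j/\hat\omega_j\le1+o_P(1)+O_P(A_n).$$

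(c) Suppose that the observations are independent and that, for some constants $s_0,c_0,C_0>0$,
$$Ee^{s_0Y^2}\le C_0,\qquad \max_jEe^{s_0X_j^2}\le C_0,\qquad \min_j\operatorname{dvar}(X_j)\ge c_0.$$
Then, with $C$ depending only on these constants, for all $0<v\le1$,
$$\Pr\Big\{\max_{j\le p}|\hat\omega_j^{1/2}-\omega_j^{1/2}|>C\sqrt{v\log(e/v)}\Big\}\le Cnp\,e^{-nv/2}.$$

By (a) and (b), MDC-SIS ranks all of $\mathcal D$ above all of $\mathcal N$ with probability tending to one whenever
$$\frac{\omega_{\min}}{(1+A_n)\Psi(v_n)}\to\infty. \tag{6}$$
If $A_n\to0$, C3 holds, and $\lambda_n/\Psi(v_n)\to\infty$, then $\{j:\hat\omega_j\ge\lambda_n\}$ contains $\mathcal D$ and avoids $\mathcal N$ with probability tending to one. Table 1 then applies to MDC-SIS. For independent data, $A_n\to0$ if $M_2$ is bounded and $s=o(n)$.

*Remark 2.* Take $v$ to be a small multiple of $n^{-2\kappa}/\log n$ in (c). This bounds $\Pr(\max_j|\hat\omega_j-\omega_j|\ge cn^{-\kappa})$ by $Cnp\exp(-c'n^{1-2\kappa}/\log n)$, which is of smaller order than the bound in Theorem 5 of SZ. Applying (c) to the active predictors alone, with $v$ a small multiple of $n^{-\kappa}/\log n$, bounds the probability of losing one of them by $Cns\exp(-c'n^{1-\kappa}/\log n)$. SZ do not list lower bounds on the denominators, but some such condition is needed. Indeed, the predictors in Proposition 1 below can be rescaled to lie in $[-1,1]$ without changing any MDC.

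*Remark 3.* Conditional quantile screening is also covered. Let the data be independent, let $Y$ be continuous with $\tau$th quantile $y_\tau$ for a fixed $\tau\in(0,1)$, and let $\log p=o(n)$. Put $W=\tau-\mathbf 1\{Y\le y_\tau\}$, and define $\hat W$ with the sample quantile in place of $y_\tau$. Then
$$P_n(\hat W-W)^2\le|P_n(Y\le y_\tau)-\tau|+1/n=O_P(n^{-1/2}).$$
Since $G_n$ is linear in the response, (1) shows that using $\hat W$ changes the $\hat\rho_j$ by $O_P(n^{-1/4})$, uniformly in $j$. Theorem 2 therefore holds for the response $W$, computed from $\hat W$, with $r_n=\log(np)/n+n^{-1/2}$. This allows $\kappa<1/2$ and $\log p=o(n^{1-\kappa})$ with no moments at all. Theorem 6 of SZ covers $\kappa<1/4$ and $\log p=o(n^{(1-4\kappa)/3})$.

## 4. LOWER BOUNDS

In this section $p\ge n$ and $\log p=o(n)$. We fix $\epsilon\in(0,1)$ and a tail profile $Q$ with $\int_0^1Q^2=1$.

**Theorem 4.** Fix a sequence $\beta(m)\to0$ in $[0,1]$. Let $\mathcal P_n$ consist of the models that satisfy C1 and (3) and have the following properties:

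- the standardized response has tail profile $Q$;
- all inactive predictors lie in $\mathcal N$;
- $s=1$ and $\omega_{\min}\ge c\epsilon\,\Phi(v_n)$.

If the absolute constant $c$ is small enough, then every rule $\tilde{\mathcal D}$ that retains at most $p^{1-\epsilon}$ predictors satisfies
$$\inf_{\mathcal P_n}\Pr(\mathcal D\subset\tilde{\mathcal D})\to0.$$

Theorems 2 and 4 identify $\Phi(v_n)$ as the minimax order of the signal in models whose inactive predictors lie in $\mathcal N$. If $\omega_{\min}/\Phi(v_n)\to\infty$, exact selection is possible for every $s$. Below a constant multiple of $\Phi(v_n)$, a list of $p^{1-\epsilon}$ predictors can miss even a single active one.

For common tails the untrimmed statistic is also optimal. By (2), $\Phi\asymp\Psi$ near zero whenever
$$\Psi(v)=O\{vQ(v)^2\}\quad\text{as }v\to0. \tag{7}$$
This includes bounded, normal, and lognormal responses, and power tails of index above two. The two functionals separate at the edge of finite variance. If $Q(w)\asymp w^{-1/2}\log^{-\gamma}(1/w)$ near zero with $\gamma>1/2$, then $\Psi(v)\asymp\log^{1-2\gamma}(1/v)$, whereas $\Phi(v)\asymp\log^{1/2-2\gamma}(1/v)$.

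Our last result shows that the factor $1+A_n$ in (6) is necessary for MDC-SIS.

**Proposition 1.** Assume (7). Let $v_n=\log(np)/n$, $b\in[1,2]$, and $1\le s\le p/2$. Suppose that $0<\lambda_n\to0$ and
$$\lambda_n=o\{(1+s^{1/b}n^{1/b-1})\Psi(v_n)\}.$$
For large $n$ there are models with iid observations, tail profile $Q$, $s$ active predictors, $M_b\le10$, and $\omega_{\min}\ge\lambda_n$, in which the following holds with probability tending to one. MDC-SIS ranks some active predictor below more than $p^{1-\epsilon}$ members of $\mathcal N$.

Thus, when only $M_1$ is bounded, MDC-SIS can lose a factor $s$ relative to the monotone version.

## 5. DISCUSSION AND CONCLUSIONS

With unrestricted predictors, the difficulty of marginal conditional mean screening is governed by one number, $\Phi(v_n)$. The dimension and the serial dependence determine a fraction $v_n$ of the sample on which an irrelevant predictor can imitate a relevant one. The response tail determines how much MDC that fraction can carry.

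The results have limits. We retain a marginal signal condition, so predictors that act only through interactions may be missed. We determine orders and not sharp constants. Condition (3) concerns the whole vector $Z_t$, and optimal trimming requires the order of $v_n$, although no trimming is needed under (7). Finally, the lower bound is a worst case over designs and over responses with a given law of $|Y|$. Smaller model classes may admit weaker signals.

## TECHNICAL APPENDIX

We use three published results.

**Coupling** (Berbee 1979). Given a random vector $Z$ and a $\sigma$-field $\mathcal A$, one can use an independent uniform variable to construct a copy $Z^*$ of $Z$ that is independent of $\mathcal A$ and satisfies
$$\Pr(Z^*\ne Z)=E\sup_B|\Pr(Z\in B|\mathcal A)-\Pr(Z\in B)|.$$
For $m\le n$, apply this successively along each residue class modulo $m$. We obtain variables $Z_t^*$ that are iid with law $P$ within each class and satisfy $\Pr(Z_t^*\ne Z_t)\le\beta(m)$. Each class has at least $n/(2m)$ members.

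**Talagrand's inequality** (in the form of Bousquet 2002). Let $P^*$ be the empirical law of $k$ iid observations. Let $\Xi=\sup_f|(P^*-P)f|$ over a countable class with $|f|\le B$ and $Pf^2\le\sigma^2$. With probability at least $1-e^{-x}$,
$$\Xi\le2E\Xi+C\big(\sigma\sqrt{x/k}+Bx/k\big).$$

**Bernstein's inequality in Hilbert space** (Pinelis and Sakhanenko 1986). For iid elements of a separable Hilbert space with $Ee^{\|\xi\|/B}\le2$, and for $0<v\le1$,
$$\Pr\{\|(P_n-P)\xi\|>CB\sqrt v\}\le2e^{-nv}.$$

*Proof of (2).* The functions $\Lambda_\nu$ and $\Psi_\nu$ are concave and vanish at zero. This gives $f(av)\le af(v)$ for them, and a change of variable gives it for $\Phi_\nu$. It also gives $\Psi(v)\ge v$ for $v\le1$.

The lower bound on $\Phi_\nu$ follows from $\Lambda_\nu(w)\ge w\Lambda_\nu(v)/v$ for $w\le v$. For the upper bound, combine $\Lambda_\nu(w)^2/w\le\Psi_\nu(v)$ with Hardy's inequality $\int_0^v\{\Lambda_\nu(w)/w\}^2dw\le4\Psi_\nu(v)$. The expectation bounds follow from
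$$\Lambda_\nu(v)=\min_{y\ge0}\{vy+\nu(|Y|-y)_+\},\qquad\Psi_\nu(v)=\min_{y\ge0}\{vy+\nu(Y^2-y)_+\}. \tag{A.1}$$
□

For $i\ge1$, define the shell $E_i=\{z:2^{-i-1}<T_\nu(z)\le2^{-i}\}$. For a function $F$ on $\mathbf R$, define the seminorm
$$[F]_\nu=\Big\{\sum_{i\ge1}4^i\sup_{E_i}F^4\Big\}^{1/4},$$
where an empty supremum is zero. Summing a geometric series gives
$$[F\mathbf 1\{T_\nu\ge a\}]_\nu\le2a^{-1/2}\sup|F|. \tag{A.2}$$

**Lemma 1.** (a) If $F$ vanishes on $\{T_\nu=0\}$, then $\|F\|_\mu\le3[F]_\nu\|K_\nu\|_\mu^{1/2}$ for every $\sigma$-finite $\mu$.

(b) We have $|G_\nu|\le2\Lambda_\nu(T_\nu)$. For $a,\alpha>0$,
$$[G_\nu\mathbf 1\{T_\nu\le a\}]_\nu^2\le C\Phi_\nu(a),\qquad[G_\nu\mathbf 1\{\alpha\le T_\nu\le a\}]_\nu^2\le C\Lambda_\nu(a)^2/\alpha.$$

*Proof.* (a) Split $E_i$ according to whether $S_\nu\le1/2$. If $z$ and $z'$ lie in the same part, then $K_\nu(z,z')\ge2^{-i-2}$. Hence $\|K_\nu\|_\mu^2\ge\frac1{32}\sum_i4^{-i}\mu(E_i)^2$. By the Cauchy–Schwarz inequality,
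$$\|F\|_\mu^2\le\sum_i\big(2^i\sup_{E_i}F^2\big)\,2^{-i}\mu(E_i)\le\sqrt{32}\,[F]_\nu^2\|K_\nu\|_\mu.$$

(b) Let $H$ be the less probable of the events $\{X>z\}$ and $\{X\le z\}$. By concavity,
$$|G_\nu(z)|\le\nu(|Y|\mathbf 1_H)+\nu(H)\,\nu|Y|\le2\Lambda_\nu\{T_\nu(z)\}.$$
Concavity also gives
$$c\,4^i\Lambda_\nu(2^{-i})^4\le\int_{2^{-i-1}}^{2^{-i}}\frac{\Lambda_\nu(w)^4}{w^3}\,dw\le C\,4^i\Lambda_\nu(2^{-i})^4. \tag{A.3}$$
A shell that meets $\{T_\nu\le a\}$ has $2^{-i}<2a$. Summing (A.3) over these shells and using $\Phi_\nu(2a)\le2\Phi_\nu(a)$ proves the first bound. The second follows from (A.2). □

**Lemma 2.** Put $d=|S_n-S|$. On an event with the probability stated in Theorem 1, the following hold for all $j$, with an absolute constant $C_1\ge1$:
$$d\le C_1\sqrt{v\max(T,v)},\qquad[d\,\mathbf 1\{T\ge v\}]_P\le C\sqrt v, \tag{A.4}$$
$$[(G_n-G)\mathbf 1\{T\ge v\}]_P\le C\{\Lambda(v)+\Lambda_n(v)\}/\sqrt v. \tag{A.5}$$

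*Proof.* Let $x=nv/(2m)$. We may assume $x\ge\log n$, since otherwise the probability bound is vacuous. Then $m\le n$, $v\ge1/n$, and $I=\lfloor\log_2(1/v)\rfloor$ satisfies $I+1\le3x$.

*Step 1: one bound for all shells.* Fix $j$. Let $\mathcal H_i$ consist of the events $\{X_j>z\}$ and $\{X_j\le z\}$ that have $P$-probability at most $2^{-i}$. For a function $V$ of $Y$ with $|V|\le1$ and a signed measure $\chi$, put
$$N_V(\chi)=\Big\{\sum_{i=0}^I2^i\sup_{H\in\mathcal H_i}\{\chi(V\mathbf 1_H)\}^2\Big\}^{1/2}.$$
This is the supremum of $|\chi f|$ over the functions $f=V\sum_ia_i2^{i/2}\mathbf 1_{H_i}$ with $\sum a_i^2\le1$ and $H_i\in\mathcal H_i$. By right-continuity in $z$, a countable subclass suffices. These functions satisfy
$$|f|\le\sqrt{2/v},\qquad Pf^2\le\sum_{i,l}|a_ia_l|\,2^{-|i-l|/2}\le6.$$

Let $P^*$ be the empirical law of the coupled variables in one residue class. Its size $k$ satisfies $x/k\le v$. Each $\mathcal H_i$ consists of two nested families, and the union of either family has probability at most $2^{-i}$. Symmetrize, order the observations by $X_j$, and apply Doob's $L^2$ inequality to the Rademacher partial sums. This gives
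$$E\sup_{H\in\mathcal H_i}\{(P^*-P)(V\mathbf 1_H)\}^2\le32\cdot2^{-i}/k.$$
Hence $EN_V(P^*-P)^2\le32(I+1)/k\le96v$. By Talagrand's inequality, $N_V(P^*-P)\le C\sqrt v$ with probability at least $1-e^{-x}$.

*Step 2: the event.* Let $B=Q(v)$, let $W$ be $Y$ clipped to $[-B,B]$, and put $R=Y-W$. Apply Step 1 to every class, every $j$, and both $V=1$ and $V=W/B$. Since $P(R\ne0)\le v$, Chernoff's bound also gives $P^*(R\ne0)\le3v$ in a given class, except with probability $e^{-kv}\le e^{-x}$. The total failure probability is at most $3np\,e^{-x}$.

By Markov's inequality, at most $nv$ indices have $Z_t\ne Z_t^*$, except with probability $\beta(m)/v$. This single event serves all predictors. Average over the classes, and then restore the original observations at a cost of at most $2v\sqrt{2/v}$. We obtain
$$N_V(P_n-P)\le C\sqrt v\ \text{ for both choices of }V,\qquad P_n(R\ne0)\le4v. \tag{A.6}$$

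*Step 3: consequences.* For a given $z$, take the largest $i\le I$ with $T(z)\le2^{-i}$. Then $2^{-i}\le2\max\{T(z),v\}$, so (A.6) with $V=1$ gives the first part of (A.4). Shells that meet $\{T\ge v\}$ have $i\le I$, and the $\ell^4$ norm is at most the $\ell^2$ norm. This gives the second part.

For (A.5), let $H$ be the half-line at $z$ with $P(H)=T(z)$. Up to sign, the contribution of $W$ to $G_n-G$ is
$$(P_n-P)(W\mathbf 1_H)-(P_nW)\,(P_n-P)(H)-T(z)\,(P_n-P)W.$$
The term $i=0$ of (A.6), with $z\to-\infty$, gives $|(P_n-P)W|\le CB\sqrt v$. Also $[T]_P\le1$. On $\{T\ge v\}$, each of the three terms therefore has seminorm at most $CB\sqrt v\le C\Lambda(v)/\sqrt v$.

The contribution of $R$ is bounded pointwise by $P|R|+P_n|R|\le\Lambda(v)+\Lambda_n(4v)$. An application of (A.2) completes the proof. □

*Proof of Theorem 1.* Work on the event of Lemma 2 and fix $j$. Let $L=6C_1^2$ and
$$J=\{z:\max(T(z),T_n(z))\ge Lv\}.$$
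If $T<4C_1^2v$, then (A.4) gives $T_n\le T+d<Lv$. Thus on $J$ we have $T\ge4C_1^2v$, $d\le T/2$, and $T_n\ge T/2\ge v$.

Put $\delta=2d/T\le1$ on $J$. For either half-line $H$ at $z\in J$, each of $P(H)$ and $P_n(H)$ is at most $1+\delta(z)$ times the other. Consequently, for both assignments $\{\nu,\nu'\}=\{P,P_n\}$,
$$K_{\nu'}(z,z')\le\{1+\delta(z)\}\{1+\delta(z')\}K_\nu(z,z'),\qquad z,z'\in J. \tag{A.7}$$

*The central part.* Let $F=(|G_n-G|+\delta|G|)\mathbf 1_J$. On $J$, Lemma 1(b) and concavity give
$$\delta|G|\le4d\,\Lambda(T)/T\le4d\,\Lambda(v)/v.$$
Lemma 2 then gives $[F]_P\le C\{\Lambda(v)+\Lambda_n(v)\}/\sqrt v$. This is at most $C\Delta_\alpha$, by (2), $\alpha\le v$, and $\Lambda_n(v)^2/v\le\Psi_n(v)$.

Apply Lemma 1(a) under $P$ to the restriction of $\mu$ to $J$. By (A.7), $K\le4K_\nu$ on $J\times J$ for either $\nu$. Hence, for every $\mu$ and either $\nu$,
$$\|F\|_\mu\le C\Delta_\alpha\|K_\nu\|_\mu^{1/2}. \tag{A.8}$$

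*The tails.* Call every $\mu$ admissible for $P$, and call $\mu$ admissible for $P_n$ if $\mu\{T_n<\alpha\}=0$. Outside $J$, both $T$ and $T_n$ are below $Lv$. Lemma 1 under $\nu$, together with $\Phi_n\le2\Psi_n$, shows that for $\mu$ admissible for $\nu$,
$$\|G_\nu\mathbf 1_{J^c}\|_\mu\le C\Delta_\alpha\|K_\nu\|_\mu^{1/2}. \tag{A.9}$$
With $\alpha=0$, (A.8), (A.9), and the triangle inequality prove (5).

*Changing the transformation.* Given a finite $\mu$ admissible for $\nu$, define
$$d\mu'=(1+\delta)^{-2}\mathbf 1_J\,d\mu.$$
This measure is admissible for $\nu'$, because $T_n\ge v\ge\alpha$ on $J$. By (A.7), $\|K_{\nu'}\|_{\mu'}\le\|K_\nu\|_\mu$. For either assignment we also have $|G_\nu-G_{\nu'}/(1+\delta)|\le F$ on $J$. Therefore, by (A.8) and (A.9),
$$\|G_\nu\|_\mu\le\|G_{\nu'}\|_{\mu'}+C\Delta_\alpha\|K_\nu\|_\mu^{1/2}.$$
Let $\varrho_\nu$ be the supremum of $\|G_\nu\|_\mu/\|K_\nu\|_\mu^{1/2}$ over finite admissible $\mu$. We have shown that $\varrho_\nu\le\varrho_{\nu'}+C\Delta_\alpha$ for both assignments. Since $\varrho_P=\rho_j$ and $\varrho_{P_n}=\hat\sigma\hat\rho_j(\alpha)$, this is (4).

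*Rates.* Let $m$ attain the minimum that defines $v_n$, and take $v=av_n$ for a large fixed $a$. The failure probability is at most $1/a+3(np)^{1-a/2}$. By (2) and Markov's inequality, $\Psi_n(v)=O_P\{\Psi(v_n)\}$ and $\Lambda_n(v)=O_P\{\Lambda(v_n)\}$. If $\alpha\asymp v_n$, the latter bound gives $\Lambda_n(v)^2/\alpha=O_P\{\Phi(v_n)\}$. Since $a$ is arbitrary, both rates follow. In the same way, (5) holds with $C\Delta_0$ replaced by a single $O_P\{\Psi(v_n)^{1/2}\}$ variable. □

*Proof of Theorem 2.* Write $\psi=\Psi(v_n)$. Condition C2 implies $v_n\to0$. We first show that $\hat\sigma\to1$ in probability.

Let $B=Q(v_n)$ and $W=Y\mathbf 1\{|Y|\le B\}$. Then $B^2v_n\le\psi$ and $E(Y-W)^2\le\psi$. Couple with the $m$ that defines $v_n$, for which $m/n\le v_n$ and $\beta(m)\le v_n$. Since $\operatorname{var}(W^2)\le B^2$,
$$E|(P_n-P)W^2|\le B\sqrt{2v_n}+B^2v_n\to0,\qquad E|(P_n-P)W|\le\sqrt{2v_n}+2Bv_n\to0.$$
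As $Y^2=W^2+(Y-W)^2$, it follows that $P_nY^2\to1$ and $P_nY\to0$ in probability.

Theorem 1 gives $\max_j|\hat\sigma\hat\rho_j(\alpha)-\rho_j|=o_P(\lambda_n^{1/2})$. With probability tending to one, every $j$ with $\rho_j^2\ge2\lambda_n$ is therefore selected, and no $j$ with $\rho_j^2<\lambda_n/2$ is selected. Finally, $\rho_j^2\ge\omega_j$. □

*Proof of Theorem 3.* Use (5) with Lebesgue measure. For $j\in\mathcal N$ we have $G=0$, so the choice $\nu=P_n$ and the consistency of $\hat\sigma$ prove (a).

For (b), put $\Gamma_j=\|K_n\|/\|K\|$. The choice $\nu=P$ gives, uniformly over $\mathcal D$,
$$\omega_j^{1/2}\le\hat\sigma(\Gamma_j\hat\omega_j)^{1/2}+O_P\{\Psi(v_n)^{1/2}\}.$$
It remains to show that $\max_{\mathcal D}\Gamma_j\le1+O_P(A_n)$.

Let $\phi_j=\mathbf 1\{X_j>\cdot\}-S(\cdot)\in L^2(\mathbf R)$. Jensen's inequality gives $\|\phi_j\|^2\le E(|X_j-X_j'|\mid X_j)$. Moreover,
$$K=P(\phi_j\otimes\phi_j),\qquad K_n=P_n(\phi_j\otimes\phi_j)-P_n\phi_j\otimes P_n\phi_j. \tag{A.10}$$
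Put $\xi_j=\phi_j\otimes\phi_j/\|K\|$, so that $(E\|\xi_j\|^b)^{1/b}\le2M_b$. The Hilbert–Schmidt norm is monotone on nonnegative operators, and hence $\Gamma_j\le1+\|(P_n-P)\xi_j\|$.

Couple with the $m\le n$ that attains $\vartheta(1/n)$. For a class of size $k\ge n/(2m)$, symmetrization and $b\le2$ give
$$E\|(P^*-P)\xi_j\|^b\le2^bk^{1-b}E\|\xi_j\|^b.$$
Thus $E\max_{\mathcal D}\|(P^*-P)\xi_j\|\le CM_bs^{1/b}(m/n)^{1-1/b}$. By Hölder's inequality, restoring the original observations adds at most $4M_bs^{1/b}\vartheta(1/n)^{1-1/b}$ in expectation. Both terms are $O(A_n)$, which proves (b).

For (c), let $y=s_0^{-1}\log(C_0/v)$. Then $Ee^{s_0(Y^2-y)_+}\le1+v$. Hence $P(Y^2-y)_+\le v/s_0$, and $P_n(Y^2-y)_+\le2v/s_0$ except with probability $e^{-nv}$. By (A.1) and (2), $\Delta_0^2\le Cv\log(e/v)$ on that event.

Apply Bernstein's inequality to $Y$, $Y^2$, $\phi_j$, and $\phi_j\otimes\phi_j$. By (A.10), except with probability $Cp\,e^{-nv}$,
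$$|\hat\sigma^2-1|+\max_{j\le p}|\Gamma_j-1|\le C\sqrt v.$$
The two cases of (5), with $m=1$, give
$$|\hat\sigma(\Gamma_j\hat\omega_j)^{1/2}-\omega_j^{1/2}|\le C\Delta_0\max(1,\Gamma_j)^{1/2}.$$
Since $\hat\omega_j\le1$, the result follows. □

*Proof of Theorem 4.* Here $v_n\to0$. Put $\pi=\epsilon v_n/8$. Let $U$ be uniform on $(0,1)$ and let $\eta,\xi_1,\dots,\xi_p$ be symmetric signs, all independent.

*One observation.* Put $x_i=2^i\Lambda(2^{-i})^2$. By (A.3) and $\Phi(\pi/2)\ge\epsilon\Phi(v_n)/16$, there is a finite set of indices $i$ with $2^{-i}\le\pi$ such that $(\sum x_i^2)^{1/2}\ge c\epsilon\Phi(v_n)$. All sums below run over this set. Let
$$h(U)=\sum_i2^ix_i\mathbf 1\{U\le2^{-i}\}.$$
In model $\ell\in\{1,\dots,p\}$, set
$$Y=\eta Q(U),\qquad X_\ell=\eta h(U),\qquad X_j=\xi_jh(U)\quad(j\ne\ell).$$
Then $E(Y|X)$ is a nonzero function of $X_\ell$, while the conditional mean given all the other predictors is zero. So $\mathcal D=\{\ell\}$, and the other indices lie in $\mathcal N$.

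For the predictor $X_\ell$, each index $i$ corresponds to two intervals of length $2^ix_i$ on which $T=2^{-i-1}$ and $G=\Lambda(2^{-i})/2$. Elsewhere $T=0$. Since $K(z,z')\le\min\{T(z),T(z')\}$,
$$\|G\|^2=\tfrac12\sum_ix_i^2,\qquad\|K\|^2\le\sum_{i,l}x_ix_l2^{-|i-l|}\le3\sum_ix_i^2.$$
Hence $\omega_\ell\ge c\epsilon\Phi(v_n)$ for a smaller absolute $c$.

*The time series.* Let $u=\log(np)/n$ and $m=\lceil v_n/u\rceil$, so that $m\le n$ for large $n$. Cut time into consecutive blocks of length $m$, the last possibly shorter, and generate the blocks independently. With probability $\pi$ a block is *frozen*: it repeats a single draw from the above law conditioned on $U\le\pi$. Otherwise it consists of independent draws conditioned on $U>\pi$. Each observation then has the required law.

At lags $k\ge m$, the left side of (3) is zero. At lags $k<m$, conditioning also on whether the current block is frozen bounds it by $\pi+(1-\pi)\pi\le v_n$. For such $k$ we have $ku<v_n$, so the definition of $v_n$ forces $\beta(k)\ge v_n$. Thus all $p$ models belong to $\mathcal P_n$.

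*Indistinguishability.* The number $N$ of frozen blocks is binomial with mean at most $2n\pi/m\le(\epsilon/2)\log p$. By Chebyshev's inequality, $\Pr(N>\epsilon\log p)\le2/(\epsilon\log p)$.

Let $\Pr_0$ be the same construction with $X_j=\xi_jh(U)$ for all $j$. All predictors vanish outside the frozen blocks. The joint law of the data and $N$ in model $\ell$ is therefore obtained from $\Pr_0$ by the weight $2^N\mathbf 1\{\xi_\ell=\eta\text{ in every frozen block}\}$. It follows that
$$\frac1p\sum_{\ell=1}^p\Pr\nolimits_\ell(\ell\in\tilde{\mathcal D})\le\frac2{\epsilon\log p}+\frac{2^{\epsilon\log p}}p\,E_0|\tilde{\mathcal D}|\le\frac2{\epsilon\log p}+p^{-\epsilon(1-\log2)}\to0.$$
□

*Proof of Proposition 1.* Constants may now depend on $Q$ and $\epsilon$. Keep $\pi$, $U$, $\eta$, $\xi_j$, and $Y=\eta Q(U)$ from the preceding proof, with iid observations. Put $A=1+(ns)^{1/b}/n$. Choose $h_n\to\infty$ with $h_n\lambda_n/A=o\{\Psi(v_n)\}$, and let $D=(ns/h_n)^{1/b}$. Define
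$$X_j=\eta\zeta_j(1+DB_j)\mathbf 1\{U>\pi\}\quad(j\le s),\qquad X_j=\xi_j\mathbf 1\{U\le\pi\}\quad(j>s).$$
The $\zeta_j$ are signs with mean $\gamma=2\lambda_n^{1/2}/\int_\pi^1Q$, which tends to zero. The $B_j$ are Bernoulli with mean $D^{-b}$ if $D\ge n$, and are zero otherwise. All these auxiliary variables are independent.

*Population quantities.* The function $E(Y|X)$ is a positive multiple of $\tanh\{\operatorname{artanh}(\gamma)\sum_{j\le s}\operatorname{sign}X_j\}$. Hence $\mathcal D=\{1,\dots,s\}$. The other indices lie in $\mathcal N$, since those predictors and $U$ are independent of $\eta$.

For $j\le s$, we have $G=\lambda_n^{1/2}$ on $[-1,1)$ and $(E|X_j|^b)^{1/b}\le2$. Also $K\ge1/5$ on $[0,1)^2$, so
$$1/5\le\|K\|\le\int K(z,z)\,dz\le E|X_j|\le2.$$
Thus $\omega_j\ge\lambda_n$ and $M_b\le10$.

*Null predictors.* Let $N=\#\{t:U_t\le\pi\}$. Then $N/(n\pi)\to1$ in probability, and $N\le\epsilon\log p$ with probability tending to one. Given the $U_t$ and $\eta_t$, each null column equals $(\eta_t\mathbf 1\{U_t\le\pi\})_{t\le n}$ with probability $2^{-N}$, independently of the others. The conditional mean number of matching columns is then at least $p^{1-\epsilon\log2}/2$. So more than $p^{1-\epsilon}$ columns match, with probability tending to one.

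For a matching column, $\|K_n\|\le N/n$ and
$$\sqrt2\,\|G_n\|\ge\int_{-1}^1G_n=\operatorname{cov}_n(Y,X_j)\ge\frac Nn\{Q(\pi)-|P_nY|\}.$$
By (7), with probability tending to one the common utility of these columns is at least $c\pi Q(\pi)^2\ge c\Psi(v_n)$.

*An active predictor.* Since $n\Psi(v_n)\to\infty$, it suffices to find an active $\ell$ with
$$\hat\omega_\ell=O_P(h_n\lambda_n/A+1/n). \tag{A.11}$$
For any active column chosen from the $B_{jt}$ alone, $G_n=O_P(\lambda_n^{1/2}+n^{-1/2})$ on $[-1,1)$. Indeed, it takes at most two values there, and neither depends on the $B_{jt}$.

Suppose that $D<n$, and take $\ell=1$. Then $G_n$ vanishes outside $[-1,1)$, $\|K_n\|\ge1/5$ with probability tending to one, and $A\le2h_n$. This gives (A.11).

Suppose instead that $D\ge n$. Since $nsD^{-b}=h_n\to\infty$, with probability tending to one some column has an index $t$ with $B_{jt}=1$. Let $\ell$ be the first such column. The number of these indices in column $\ell$ has conditional mean at most $1+nD^{-b}\le2$, and the first of them has $U_t>\pi$ with probability $1-\pi$. With probability tending to one, $S_n$ is therefore constant with $T_n\ge1/n$ on an interval of length $D$. This gives $\|K_n\|\ge D/(2n)$.

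Outside $[-1,1)$, the function $G_n$ is supported on a set of length $2D$, where
$$|G_n|\le\frac1n\sum_{t:B_{\ell t}=1}|Y_t-P_nY|=O_P(1/n).$$
Consequently, $\hat\omega_\ell=O_P\{(n/D)(\lambda_n+1/n)+1/n\}$. Since $n/D\le\min(1,2h_n/A)$, (A.11) follows. □
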